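\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{\textbf{One Test per Patient}\\[4pt]
\large Exact limits on the hidden physiology that variation in test ordering can identify}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Background.} Shahin and colleagues showed that, when physiology is latent and unrestricted, clinical records cannot reveal whether it affects the outcome in the same way at every site. Their conditions for restoring identification require an exact measurement or two tests on each patient. We ask whether differences in how sites order tests can do the same work.

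\noindent\textbf{Methods.} Physiology has $k$ states and the outcome has $s$ values. At each of $m$ sites, a patient receives at most one of $n$ imperfect tests, each with $r$ possible results. The choice of test depends on physiology and site in an unknown way. The assays are unknown but common to all sites.

\noindent\textbf{Results.} With enough tests and sites, almost every model is identified if and only if $k<rs$, with the single exception $(r,s,k)=(2,2,3)$. Models with a site-invariant outcome mechanism have lower thresholds, which we determine exactly. The mechanism is identified up to $k=r(s-1)$. Its invariance can be confirmed up to $k=r(s-1)+1$, and confirmed outside a bounded number of sites up to $k=r(s-\frac12)$. Violations of invariance are detected up to $k=rs-1$. For a binary outcome and $3\le k\le r$, invariance is generically identified exactly when $(n-1)(m-k+1)\ge k$. If the choice of test is randomized, or all sites follow one protocol, invariance cannot be confirmed once the tested case mix differs.

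\noindent\textbf{Conclusions.} Variation in ordering practice can replace a second measurement, even when physiology has many more states than either the test or the outcome has values.
\end{abstract}

\section{Introduction}

Two hospitals may report different mortality among patients with the same test result because the patients differ or because the same physiology leads to different outcomes. Shahin et al.\ \cite{shahin} call the absence of the second effect \emph{biological invariance}, and they prove that it is not identifiable over an unrestricted latent state space. One of their constructions takes the latent state to be the pair formed by the measurement and the outcome. If these have $r$ and $s$ values, then $rs$ states reproduce any data with an invariant mechanism. In the positive direction, they identify invariance from an exact summary of physiology or, for two latent states, from two conditionally independent tests on each patient.

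In that analysis, site-specific ordering adds to the ambiguity. It also has a useful effect. When clinicians choose among several tests, they divide the patients at a site into groups with different case mix and a common outcome mechanism. Groups that received the same test at different sites have a common assay. The records therefore form a grid of two-way tables, linked along both rows and columns. How many hidden states can this grid resolve if no patient is tested twice?

We show that it resolves any number below $rs$, apart from one small exception (Theorem~\ref{thm:generic}). Identification thus continues up to the size at which the construction of \cite{shahin} takes over. The statement concerns almost every model, and invariant models form a null set, so they need a separate analysis. They turn out to be harder to identify. Recovering the mechanism, confirming its invariance, confirming it at most sites, and refuting it each have their own exact threshold (Theorem~\ref{thm:inv}, Proposition~\ref{prop:sharp}, Table~\ref{tab:thresholds}). Randomizing or harmonizing the choice of test removes the information needed for confirmation (Proposition~\ref{prop:sep}). For a binary outcome we also find the exact numbers of tests and sites required (Theorem~\ref{thm:count}).

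\begin{table}[t]
\centering
\caption{Exact thresholds for inference about invariance, given enough tests and sites and generic assays and ordering.}
\label{tab:thresholds}
\small
\begin{tabular}{@{}llll@{}}
\toprule
True mechanism & What the data establish & Threshold & Binary outcome\\
\midrule
Invariant & The mechanism itself & $k\le r(s-1)$ & $k\le r$\\
Invariant & All sites share a mechanism & $k\le r(s-1)+1$ & $k\le r+1$\\
Invariant & All but boundedly many do & $k\le r(s-\frac12)$ & $k\le 3r/2$\\
Not invariant & Invariance is false & $k\le rs-1$ & $k\le 2r-1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background and related work}

\textbf{Latent classes.} Identification from two tests in two populations is due to Hui and Walter \cite{hw}. It belongs to the theory of unique decompositions of three-way arrays \cite{kruskal,amr}. Additional populations help only up to a point. Over the complex numbers, for $r,s\ge3$, generic uniqueness for an $r\times s\times m$ array stops at $(r-1)(s-1)$ terms, however large $m$ is \cite{bco,ddl}. Here all $m$ tables share both kernels, which in our setting would presuppose invariance. A single two-way table gives only partial identification in general \cite{hz,hks}. Proposition~\ref{prop:sep} adapts the linear ambiguity described in those papers.

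\textbf{Linked two-way tables.} Carroll, Chen and Hu \cite{cch} and Bonhomme, Lamadon and Manresa \cite{blm} identify latent structure by multiplying tables and their inverses around a cycle and diagonalizing the product. This is the closest precedent for our source of identification. We use their argument for the smallest case of Theorem~\ref{thm:count} and in the worked instance. It needs both kernels to be injective, so that $k\le\min(r,s)$. With a binary outcome it reaches two states. Pairwise tables also identify crowdsourcing models under separability or scattering conditions on the kernels \cite{ibrahim}, which we do not impose.

\textbf{Beyond injective kernels.} Gong et al.\ \cite{gong} study grids of three-way arrays that share factors along rows and columns. Their uniqueness theorem assumes at least $k$ tables in each cell. For $r=s$, its independence condition also forces $k(k-1)\le r^3(r-1)/2$, so $k$ is at most about $r^2/\sqrt2$. We have one table per cell and reach $r^2-1$ for $r\ge3$. Our grid is larger, and unlike them we give no algorithm. Rahiminasab et al.\ \cite{rahiminasab} use diversity across environments to identify a predictor from non-injective proxies, taking invariance given the latent state as an assumption.

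\textbf{The gap.} We know of no earlier result that reaches $rs-1$ states from such tables, or that locates the range in which invariance is identified while the mechanism is not. Two general techniques in the proofs are borrowed. Algebraically independent parameters are a standard device in rigidity theory \cite{connelly}, and differentiating a competing decomposition is familiar from tensor identifiability \cite{co}.

\section{Formal framework}

\subsection{Variables and data-generating process}

Let $E\in\{1,\dots,m\}$ be the site and $Z^\star\in\{1,\dots,k\}$ the latent physiology. We refine the ordering indicator of \cite{shahin} to a variable $T\in\{0,1,\dots,n\}$ that records which test was performed, with $T=0$ for none. The result $V$ has $r$ values and exists only when $T\ge1$. The outcome $Y$ has $s$ values. Throughout, $k,r,s,m\ge2$ and $n\ge1$. The joint law is
\begin{equation}\label{eq:law}
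p(e)\,p(z\mid e)\,\pi_e(i\mid z)\,a_{iz}(v)\,b_{ez}(y),
\end{equation}
with the factor $a_{iz}(v)$ omitted when $i=0$. The \emph{assay} $A_i$ is the $r\times k$ matrix with columns $a_{iz}$. The \emph{mechanism} $B_e$ is the $s\times k$ matrix with columns $b_{ez}$.

Eq.~\eqref{eq:law} assumes that assays do not vary by site and that testing carries no information about the outcome beyond physiology and site. The latter is the exclusion condition of \cite{shahin}. Case mix and the ordering policies $\pi_e$ are unrestricted. If patients receive several tests, one may keep only the first, so no independence between tests is needed.

The probabilities of the \emph{cells} $\{T=i,E=e\}$ are observed, and we take them to be positive. Put $w_{iez}=P(Z^\star=z\mid T=i,E=e)$ and $a\otimes b=ab^\top$. The remaining observables are the conditional tables
\begin{equation}\label{eq:tables}
P_{ie}=\sum_{z=1}^k w_{iez}\,a_{iz}\otimes b_{ez}\quad(i\ge1),\qquad P_{0e}=B_ew_{0e}.
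\end{equation}
Our identification proofs use only the tested cells. Our counterexamples match the untested cells as well.

\subsection{Identification and invariance}

\begin{definition}[models and rivals]
A model is a collection $M=(A,B,w)$ of probability vectors as in Eq.~\eqref{eq:tables}. It is \emph{positive} if all entries are positive, and \emph{invariant} if $B_1=\dots=B_m$. A \emph{rival} of $M$ is any $k$-state model $M'=(A',B',w')$ with the same tables. The model $M$ is \emph{identified} if every rival has the same assays, mechanisms and tested weights, up to one permutation of the states.
\end{definition}

Rivals may have zero weights, so models with fewer states are included. Our definition of invariance agrees with that of \cite{shahin} once the mechanism of a state absent from a site is filled in from another site.

\begin{definition}[regularity]
An $s\times k$ matrix is \emph{regular} if any $\min(k,s)$ of its columns are linearly independent.
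\end{definition}

For a binary outcome, a regular mechanism is one whose states have distinct risks.

\subsection{Generic parameters}

``Almost every'' refers to Lebesgue measure on the relevant product of simplices. Bayes' rule is a diffeomorphism between positive case mixes and policies on one side and positive weights and probabilities $P(T=i\mid E=e)$ on the other. Almost every $w$ therefore means almost every case mix and ordering policy.

The \emph{free coordinates} of a probability vector are all but its last. A block of such vectors is \emph{generic over} a field $K\subset\R$ if its free coordinates are algebraically independent over $K$. We write $K(X)$ for the field obtained by adjoining the entries of $X$. All coefficient fields below are finitely generated over $\Q$, and almost every block is generic over a given such field. We use two facts.

\begin{itemize}
\item[(G1)] A polynomial identity over $K$ that holds at a generic block holds for all real values of its free coordinates. In particular, a matrix of polynomials over $K$ has its maximal rank at a generic block.
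\item[(G2)] If several blocks are jointly generic over $F$, and $K\supset F$ has transcendence degree at most $d$ over $F$, then at most $d$ of the blocks fail to be generic over $K$.
\end{itemize}

For (G2), suppose the blocks have $N$ free coordinates in total and $j$ blocks fail. Adjoining all blocks to $K$ gives a field whose transcendence degree over $F$ is at least $N$ and at most $d+N-j$.

We also use two classical theorems. By the Rado--Horn theorem \cite{horn}, a finite list of vectors splits into $r$ linearly independent sets if every sublist of $j$ vectors has rank at least $j/r$. By Rado's theorem \cite{rado}, finitely many subspaces have linearly independent representatives if, for every $j$, any $j$ of them span at least $j$ dimensions. The latter condition holds for $d+1$ subspaces of dimension $d$ that are not all equal.

\section{Results}

\subsection{A rival must reproduce the span of a generic cell}

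Put $c=rs-k$. For a single assay $A$ and mechanism $B$, define
\[
L=L(A,B)=\operatorname{span}\{a_z\otimes b_z:1\le z\le k\},\qquad U(b)=\{a\in\R^r:a\otimes b\in L\}.
\]
Thus $U(b)$ contains the assay columns that can be paired with the outcome law $b$ without leaving $L$.

\begin{lemma}[products in the span]\label{lem:span}
Let $c\ge0$. Let $B$ be regular and let $b\ne b'$ be probability vectors, all with entries in $K$. Let $A$ be generic over $K$.

(a) $\dim L=k$. If $c\ge1$ and $b\ne b_z$, then $a_z\notin U(b)$.

(b) If $c\ge r$, then $U(b_z)=\R a_z$, and $U(b)=0$ when $b$ is not a column of $B$.

(c) If $c<r$, every $k$-dimensional subspace near $L$ equals $L(\tilde A,B)$ for some $\tilde A$ near $A$. Moreover,
\[
\dim U(b)=r-c,\qquad \dim\bigl(U(b)\cap U(b')\bigr)=\max(0,r-2c).
\]
\end{lemma}

\begin{proof}
Suppose a list of vectors is split into $r$ independent sets. Tensoring the members of the $j$th set with the $j$th coordinate vector of $\R^r$ gives independent products. By (G1), such a splitting proves the corresponding independence for generic $A$.

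(a) The columns of $B$ split into $r$ sets of size at most $s$, so $\dim L=k$. For the second claim we add $b$ to the list and must place it in the same set as $b_z$. If $k\ge s$, extend $\{b,b_z\}$ to a basis with $s-2$ further columns. The remaining $k-s+1\le(r-1)s$ columns fit in the other sets. If $k<s$, use $\{b,b_z\}$ as one set and the remaining columns as another.

(b) Project the columns other than $b$ to $\R^s/\R b$. Any $j$ of the images have rank at least $\max(1,\min(j,s)-1)$. This is at least $j/r$, because $r\ge2$ and $j\le k\le r(s-1)$. By the Rado--Horn theorem, the corresponding products are independent modulo $\R^r\otimes b$. Hence $a\otimes b=\sum_z\lambda_za_z\otimes b_z$ forces $\lambda_z=0$ whenever $b_z\ne b$.

(c) Here $k-1\ge r(s-1)$, so the columns other than $b_z$ contain $r$ disjoint bases of $\R^s/\R b_z$. It follows that $a\mapsto a\otimes b_z$ maps $\R^r$ onto $\R^{r\times s}/L$. The kernel of a surjective linear map varies continuously with the map. Every $\tilde L$ near $L$ therefore contains products $\tilde a_z\otimes b_z$ with $\tilde a_z$ near $a_z$, and these form a basis of $\tilde L$.

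Let $H_1,\dots,H_c$ be a basis of $\tilde L^\perp$. For $\tilde L$, the space $U(b)$ is the orthogonal complement of the vectors $H_jb$, and $U(b)\cap U(b')$ is that of the vectors $H_jb,H_jb'$. Since $b,b'$ are independent, these lists have their largest possible ranks, $c$ and $\min(r,2c)$, for a dense set of $\tilde L$. The stated dimensions are thus minimal and are attained at some $\tilde A$. They are rank conditions over $K$, so they hold at $A$ by (G1).
\end{proof}

Write $L_{ie}=L(A_i,B_e)$. Given a rival, call the cell $(i,e)$ \emph{matched} if $L(A_i',B_e')=L_{ie}$.

\begin{lemma}[matched cells]\label{lem:match}
If $\dim L_{ie}=k$ and $w_{ie}$ is generic over $\Q(A_i,B_e,A_i',B_e')$, then $(i,e)$ is matched.
\end{lemma}

\begin{proof}
The condition $P_{ie}\in L(A_i',B_e')$ is a system of linear equations in $w_{ie}$ over that field. By (G1) it holds at every vertex of the simplex. Hence $L_{ie}\subseteq L(A_i',B_e')$, and the latter has dimension at most $k$.
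\end{proof}

The counterexamples use a local converse, which we call \emph{reweighting}. Suppose that $M$ is positive and that a small change of $(A,B)$ preserves every $L_{ie}$ and the column space of every $B_e$. Then nearby weights solve Eq.~\eqref{eq:tables}. They are positive by continuity, and they sum to one because each table has mass one. When these spaces have maximal dimension, the permitted size of the change is uniform near $M$.

\subsection{Ordering identifies the model below $rs$ states}

\begin{theorem}[generic identification]\label{thm:generic}
If $k<rs$, $(r,s,k)\ne(2,2,3)$ and $n,m\ge(krs)^3$, then almost every model is identified. If $k\ge rs$ or $(r,s,k)=(2,2,3)$, then almost every model fails to be identified, for all $n$ and $m$.
\end{theorem}

For large $k$, the space $L_{ie}$ contains a continuum of product distributions, so a matched cell need not have the true components. However, a rival must use one assay at all sites. We exploit this by differentiating the rival assay with respect to the true one. The next lemma shows that the resulting equations have only the intended solutions.

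\begin{lemma}[rigidity of a product]\label{lem:rigid}
Let $c\ge1$, $s\le r$ and $r\ge3$. Let $A$ be generic over $\Q$. Let $K$ contain the entries of $A$, of a probability vector $x$, and of $r\times r$ matrices $D_1,\dots,D_k$, and let $B$ be generic over $K$. Suppose that a probability vector $t$ and real numbers $\lambda_z$ satisfy
\begin{equation}\label{eq:rigid}
x\otimes t=\sum_z\lambda_z\,a_z\otimes b_z,\qquad
(D_z\delta)\otimes t-\lambda_z\,\delta\otimes b_z\in L\quad\text{for all }z\text{ and }\delta\in\R^r.
\end{equation}
Then $(x,t)=(a_z,b_z)$ for some $z$.
\end{lemma}

\begin{proof}
It suffices to show that at most one $\lambda_z$ is nonzero. Take a basis of $L^\perp$ over $K(B)$, and let $H\in L^\perp$ have coordinates in this basis that are algebraically independent over $K(B)$. The transcendence degree of $K(B,H)$ over $K$ is
\[
k(s-1)+c=k(s-2)+rs.
\]
Lemma~\ref{lem:span}(a), applied over $\Q(B)$, gives $a_z\otimes\R^s\not\subset L$, so $H^\top a_z\ne0$. Each $b_z$ satisfies the two independent equations $\1^\top b_z=1$ and $a_z^\top Hb_z=0$. It therefore has transcendence degree at most $s-2$ over $K(H)$. Comparing with the total shows that the $rs$ entries of $H$ are algebraically independent over $K$, and that any two columns of $B$ together have transcendence degree $2(s-2)$ over $K(H)$. In particular, $H$ is injective and $H^\top x\ne0$. Pairing Eq.~\eqref{eq:rigid} with $H$ gives
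\begin{equation}\label{eq:H}
x^\top Ht=0,\qquad D_z^\top Ht=\lambda_zHb_z.
\end{equation}

Suppose $s\ge3$. By the first equation, $t$ has transcendence degree at most $s-2$ over $K(H)$. By the second and the injectivity of $H$, the entries of $\lambda_zb_z$ lie in $K(H,t)$. Their sum is $\lambda_z$, so the entries of $b_z$ lie there too if $\lambda_z\ne0$. Two nonzero coefficients would give $2(s-2)\le s-2$, which is false.

Suppose $s=2$. Let $g_1,g_2$ be the columns of $H$, and put $\Omega=g_1g_2^\top-g_2g_1^\top$. The equations $x^\top Ht=0$ and $a_z^\top Hb_z=0$ make $Ht$ and $Hb_z$ nonzero multiples of $\Omega x$ and $\Omega a_z$. By Eq.~\eqref{eq:H}, the vectors $D_z^\top\Omega x$ and $\Omega a_z$ are linearly dependent. This is a polynomial condition on $H$ over $K$, so it holds for all real $g_1,g_2$.

Assume $x\ne a_z$, and take $g_1\perp x$ and $g_2\perp a_z$. Then $\Omega x=(x^\top g_2)g_1$ and $\Omega a_z=-(a_z^\top g_1)g_2$, and both scalars are nonzero for a dense set of such pairs. So $D_z^\top g_1$ and $g_2$ are dependent for all such pairs. Since $\dim a_z^\perp\ge2$, the matrix $D_z^\top$ vanishes on $x^\perp$. For the original $H$ we have $Ht\in x^\perp$, and Eq.~\eqref{eq:H} gives $\lambda_z=0$. Thus $\lambda_z\ne0$ only if $x=a_z$, which holds for at most one $z$.
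\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Transposing the tested tables exchanges tests with sites, so for the first claim we may assume $s\le r$. Let $M$ be generic over $\Q$ and let $M'$ be a rival. Put $N_A=k(r-1)$ and $N_B=k(s-1)$.

\emph{Step 1: choice of a test.} Fix a set $J$ of $(N_A+1)^2$ sites, and let $K=\Q(B_e,B_e':e\in J)$. By (G2), the block $(A_i,(w_{ie})_{e\in J})$ is generic over $K$ for all but at most $|J|N_B$ tests. Fix a test $i$ for which it is. Adjoining $A_i'$ to $K(A_i)$ adds transcendence degree at most $N_A$. By (G2) and Lemma~\ref{lem:match}, at most $N_A$ of the cells $(i,e)$ with $e\in J$ are unmatched.

\emph{Step 2: choice of a site.} For $v<r$, let $\partial_{zv}$ be the partial derivative on $K(A_i)$ with respect to the $v$th coordinate of $a_{iz}$. In characteristic zero, derivations extend to every extension field \cite[Ch.~VIII, \S5]{lang}. Extend each $\partial_{zv}$ to a derivation of $\R$; it vanishes on $K$. Let $K_1$ be generated over $\Q$ by $A_i$, $A_i'$ and all the $\partial_{zv}A_i'$. Its transcendence degree over $\Q(A_i)$ is at most $N_A+N_A^2$. Since $|J|>2N_A+N_A^2$, (G2) gives a site $e\in J$ such that $(i,e)$ is matched and $B_e$ is generic over $K_1$.

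\emph{Step 3: recovery of the assay.} Let $x$ and $t$ be corresponding columns of $A_i'$ and $B_e'$. As the cell is matched, $x\otimes t=\sum_z\lambda_za_{iz}\otimes b_{ez}$. The entries of $t$ and $B_e$ lie in $K$, so applying $\partial_{zv}$ yields
\[
(\partial_{zv}x)\otimes t-\lambda_z\,\delta_v\otimes b_{ez}\in L_{ie},
\]
where $\delta_v$ is the $v$th coordinate vector minus the last. Define $D_z$ by $D_z\delta_v=\partial_{zv}x$ and $D_za_{iz}=0$. Its entries lie in $K_1$, and Eq.~\eqref{eq:rigid} holds. If $r\ge3$, Lemma~\ref{lem:rigid} over $K_1$ shows that $x\otimes t$ is one of the true products. Otherwise $r=s=k=2$, and the same conclusion holds because two nonzero coefficients would give a matrix of rank two. The $k$ rival products span $L_{ie}$, so $A_i'=A_i\Pi_i$ for a permutation matrix $\Pi_i$.

\emph{Step 4: the rest of the grid.} Steps 1--3 apply to at least $n-|J|N_B>N_B$ tests. Let $e$ be any site. By (G2), one of these tests has $(A_i,w_{ie})$ generic over $\Q(B_e,B_e')$. Since $A_i'=A_i\Pi_i$, Lemma~\ref{lem:match} shows that $(i,e)$ is matched, and Lemma~\ref{lem:span}(a) gives $B_e'=B_e\Pi_i$. So every rival mechanism is a column permutation of the true one. Exchanging tests with sites and using $m>N_A$ gives the same for every assay. The argument of this step now applies in every cell, and $B_e'=B_e\Pi_i$ for all $i,e$. Hence the $\Pi_i$ coincide. The weights are determined because the $k$ products in each cell are independent.

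\emph{Failure.} If $k\ge rs$, a generic model has $L_{ie}=\R^{r\times s}$ and $\operatorname{rank}B_e=s$, so reweighting absorbs any small change of $B$. If $(r,s,k)=(2,2,3)$, write $a_3=\alpha_1a_1+\alpha_2a_2$ for each assay and $b_3=\beta_1b_1+\beta_2b_2$ for each mechanism. Generically all coefficients are nonzero. For every $\theta$,
\begin{multline*}
(\alpha_1a_1+\theta\alpha_2a_2)\otimes(\beta_1b_1+\theta\beta_2b_2)\\
=\theta\,a_3\otimes b_3+(1-\theta)(\alpha_1\beta_1\,a_1\otimes b_1-\theta\alpha_2\beta_2\,a_2\otimes b_2).
\end{multline*}
Fix one $\theta$ near $1$ and replace all third columns by the normalized factors on the left. Every span is preserved, and reweighting gives a continuum of rivals.
\end{proof}

\subsection{Invariance can be confirmed when the mechanism cannot be recovered}

Step 2 above needs the mechanisms to vary between sites. The next theorem holds for every regular choice of mechanisms, including invariant ones.

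\begin{theorem}[thresholds for biological invariance]\label{thm:inv}
Put $m_0=k(r-1)+1$ and $h=k\max(0,r-c-1)$. Suppose $m\ge m_0$ and $n>m_0k(s-1)$, and fix regular $B_1,\dots,B_m$. The following hold for almost every $(A,w)$.

(i) If $c\ge r$, the model is identified.

(ii) If $c\ge r/2$ and the model is invariant, then every rival has a common mechanism at all but at most $h$ sites. In particular, every rival is invariant if $c\ge r-1$.

(iii) If $c\ge1$ and the model is not invariant, then no rival is invariant.
\end{theorem}

\begin{proof}
Let $(A,w)$ be generic over $F=\Q(B)$, let $c\ge1$, and let $M'$ be a rival. Take any set $J$ of $m_0$ sites and put $K=F(B_e':e\in J)$. By (G2), some test $i$ has $(A_i,(w_{ie})_{e\in J})$ generic over $K$. As in Step 1 above, at most $k(r-1)$ of its cells in $J$ are unmatched, so some cell $(i,e_0)$ is matched.

In that cell, $a_{iz}'\in U(b_{e_0z}')$ for every $z$. By Lemma~\ref{lem:span}, this space has dimension at most $\max(1,r-c)$, and it is defined over $K(A_i)$. Each column sums to one, so $A_i'$ has transcendence degree at most $h$ over $K(A_i)$. A second use of (G2) and Lemma~\ref{lem:match} shows that at most $h$ cells $(i,e)$ with $e\in J$ are unmatched.

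(i) Here $h=0$. By Lemma~\ref{lem:span}(b), the rival products in each of these cells are the true ones. Thus $A_i'=A_i\Pi$ and $B_e'=B_e\Pi$ for all $e\in J$, with one permutation $\Pi$. Any two sites lie in some $J$, and each $B_e$ has distinct columns, so $\Pi$ does not depend on $J$. Consequently $K=F$, and the argument applies to every test. The weights follow from Lemma~\ref{lem:span}(a).

(ii) By (i) we may assume $c<r$. The space $L_{ie}$ does not depend on $e$. If $(i,e)$ and $(i,e')$ are matched, with $e,e'\in J$, then $a_{iz}'\in U(b_{ez}')\cap U(b_{e'z}')$. Since $2c\ge r$, Lemma~\ref{lem:span}(c) forces $b_{ez}'=b_{e'z}'$. So among any $m_0$ sites, at least $m_0-h$ share a rival mechanism.

Let $C$ be a largest class of sites with a common rival mechanism. If $h+1$ sites lay outside $C$, we could add to them $m_0-h-1$ sites of $C$. Because $2h+2\le k(r-2)+2\le m_0$, no class would have $m_0-h$ members in this set of $m_0$ sites. This is a contradiction.

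(iii) Say $B_1\ne B_2$. Lemma~\ref{lem:span}(a) gives $L_{11}\ne L_{12}$. By Rado's theorem, the $k$-dimensional spaces $L_{11},\dots,L_{1,k+1}$ have independent representatives. After a small perturbation we can scale these to have mass one. By (G1), the tables $P_{11},\dots,P_{1,k+1}$ are independent. An invariant rival would confine them to a space of dimension at most $k$.
\end{proof}

No increase in the number of tests or sites improves these thresholds. In the next result, open sets are taken within the space of invariant models.

\begin{proposition}[the thresholds are exact]\label{prop:sharp}
Let $n$ and $m$ be arbitrary. In each of cases (i)--(iii), there is a nonempty open set of positive invariant models, each of which has the stated positive rivals.

(i) If $c<r$, there are invariant rivals with a continuum of different mechanisms.

(ii) If $c<r-1$, there is a rival that is not invariant.

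(iii) If $c<r/2$, there is a rival in which no two sites share a mechanism.

\noindent Finally, if $c\le0$, every model has an invariant rival.
\end{proposition}

\begin{proof}
The last claim is the construction of \cite{shahin}: take the states to be pairs $(v,y)$, let every test report $v$, and let the outcome be $y$.

Conclusions (i)--(iii) persist when the same additional state, with arbitrary positive parameters, is mixed into a model and its rival. It is therefore enough to treat the largest permitted $c$ in each case. That value is nonnegative and has $k\ge s$.

(i) Let $c=r-1$, and start near a generic invariant model. For each test, $U(b_z)=\R a_{iz}$ is the kernel of a surjective map and varies continuously with $b_z$. For any $B'$ near $B$, choose $a_{iz}'\in U(b_z')$ near $a_{iz}$ and reweight.

(ii) Let $c=r-2$. Take an assay $A$ and two mechanisms $B,B^\circ$ that are jointly generic over $\Q$. The spaces $U_z=U(b_z)$ are planes. For an $s\times k$ matrix $\hat B$, define
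\[
\Phi_{\hat B}:\bigoplus_zU_z\to\R^{r\times s},\qquad (u_z)\mapsto\sum_zu_z\otimes\hat b_z.
\]
We first show that $\Phi_{B^\circ}$ is onto. Let $X$ be a set of $\lceil r/2\rceil$ states. Write $\R^r=\bigoplus_{z\in X}W_z$ with $\dim W_z\le2$, and put $L_0=\bigoplus_{z\in X}W_z\otimes b_z$. For $z\in X$ we have $L_0\cap(\R^r\otimes b_z)=W_z\otimes b_z$. A general $k$-dimensional space $\tilde L\supset L_0$ therefore satisfies
\[
\dim(\tilde L+\R^r\otimes b_z)=\min(rs,\,k+r-\dim W_z)=rs.
\]
For this $\tilde L$, the spaces $U(b_z)$ with $z\in X$ are planes that span $\R^r$. That property is Zariski open in $\tilde L$, so by Lemma~\ref{lem:span}(c) and (G1) it holds for $L$. Since $s\lceil r/2\rceil\le k$, there are $s$ disjoint sets $X$. Setting $\hat b_z$ equal to the $j$th coordinate vector on the $j$th set makes $\Phi_{\hat B}$ onto. By (G1), $\Phi_{B^\circ}$ is onto.

Put $\beta_z=b_z^\circ-b_z$. The $k>c$ products $a_z\otimes\beta_z$ are dependent modulo $L$. Whether a given product occurs in a dependency is a rank condition, and permuting the states preserves genericity. Hence every product occurs in one. Combining these dependencies gives $R=\sum_z\gamma_za_z\otimes\beta_z\in L$ with all $\gamma_z\ne0$.

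For small $\varepsilon>0$ and a probability vector $\hat w$ near uniform, set $\hat b_z=b_z+\eta_z\beta_z$, where $\eta_z=\varepsilon\gamma_z/\hat w_z$. These vectors $\eta$ fill an open subset of $\R^k$. Since $\Phi_{\hat B}$ is onto at $\eta=\1$, it is onto for some such choice. The table
\[
P=\sum_z\hat w_z\,a_z\otimes\hat b_z=\sum_z\hat w_z\,a_z\otimes b_z+\varepsilon R
\]
has positive coordinates in the basis $(a_z\otimes b_z)$ of $L$.

Consider the invariant model with all assays $A$, mechanism $B$, all tested tables $P$, and uniform untested weights. In any nearby invariant model, the planes for each test move continuously and $\Phi_{\hat B}$ remains onto. We can thus write $P_{i1}=\sum_zu_{iz}\otimes\hat b_z$, with $u_{iz}$ in the corresponding plane and near $\hat w_za_z$. Normalize the $u_{iz}$ to obtain the rival assays and the weights at site 1, and give that site the mechanism $\hat B$. Its untested table can be matched because $\hat B$ is near the rank-$s$ matrix $B$. All other sites keep the true mechanism. Their spans are unchanged, so reweighting completes the rival.

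(iii) Let $c=\lfloor(r-1)/2\rfloor$, and take $A,B,b,b'$ jointly generic. By Lemma~\ref{lem:span}(c), $U(b)\cap U(b')$ is defined by $2c<r$ independent equations. Choose $a\ne0$ in it with $\1^\top a\ge0$. Exchange $a\otimes b$ for a suitable member of the basis $(a_z\otimes b_z)$ of $L$, say the first. The vectors $a,a_2,\dots,a_k$ lie in an open half-space, so an invertible change of coordinates in $\R^r$ makes them all positive. After normalizing and renaming, we have a positive pair $(A,B)$ with $\dim L=k$ and $a_1\in U(b_1)\cap U(b')$. The $2c$ equations are still independent.

Take any invariant model with assays near $A$, mechanism near $B$ and weights near uniform. For each test, the corresponding intersection contains a probability vector $a_{i1}'$ near $a_1$. Use it as the first assay column. At site $e$, replace the first mechanism column $b_1$ by $(1-\tau_e)b_1+\tau_eb'$, with distinct small $\tau_e>0$. All spans are unchanged, and reweighting gives the rival.
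\end{proof}

For binary tests, a binary outcome and three latent states, these results separate the two questions completely. The mechanism is generically not identified, whether or not it is invariant. Nevertheless, four sites and thirteen tests generically determine whether it is invariant.

\subsection{Randomized and harmonized ordering do not confirm invariance}

Call the ordering \emph{separable} if $\pi_e(i\mid z)=\alpha_{ie}\beta_{iz}\gamma_{ez}$ for $i\ge1$, so that test, site and physiology have no three-way interaction. This covers a single available test and a protocol shared by all sites. It also covers random choice of the test among patients selected for testing in any way. The following construction relabels a small fraction of each state as state 1.

\begin{lemma}[transfer between states]\label{lem:transfer}
Let $M$ be positive and invariant. Let $\ell_i=(1,\ell_{i2},\dots,\ell_{ik})$, with the last $k-1$ entries sufficiently small. Suppose that, for each $e$, the $n$ vectors $\sum_z\ell_{iz}w_{iez}b_z$ are proportional to a single probability vector $t_e$. Then $M$ has a positive rival with $b_{e1}'=t_e$.
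\end{lemma}

\begin{proof}
Put $a_{i1}'=a_{i1}$ and $w_{ie1}'=\sum_z\ell_{iz}w_{iez}$. For $z\ge2$, put
\[
a_{iz}'=\frac{a_{iz}-\ell_{iz}a_{i1}}{1-\ell_{iz}},\qquad w_{iez}'=(1-\ell_{iz})w_{iez},\qquad b_{ez}'=b_z.
\]
These are positive, and substitution in Eq.~\eqref{eq:tables} returns $P_{ie}$. For the untested cell, write $t_e=\sum_z\theta_zb_z$ with $\theta$ near $(1,0,\dots,0)$ and eliminate $b_1$ from $P_{0e}$. The resulting weights are positive. The required smallness is uniform near $M$.
\end{proof}

\begin{proposition}[separable ordering]\label{prop:sep}
Let $M$ be positive and invariant, with a regular mechanism and separable ordering. If $w_{1e}\ne w_{1e'}$ for two sites, then $M$ has a positive rival that is not invariant. This holds for all $k,r,s,n,m$.
\end{proposition}

\begin{proof}
In each cell, $w_{iez}$ is proportional to $\beta_{iz}g_{ez}$, where $g_{ez}=\gamma_{ez}p(z\mid e)$. Choose $z$ with $g_{ez}/g_{e1}\ne g_{e'z}/g_{e'1}$. Set $\ell_{iz}=\varepsilon\beta_{i1}/\beta_{iz}$, and set the other free entries of $\ell_i$ to zero. Lemma~\ref{lem:transfer} applies with $t_e$ proportional to $g_{e1}b_1+\varepsilon g_{ez}b_z$, and $t_e\ne t_{e'}$.
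\end{proof}

\subsection{The exact numbers of tests and sites for a binary outcome}

When $s=2$, an invariant mechanism can be recovered generically only for $k\le r$. Throughout that range the size of the design can be settled exactly.

\begin{theorem}[minimal designs]\label{thm:count}
Let $s=2$ and $k\le r$. Suppose that
\begin{equation}\label{eq:count}
(n-1)(m-k+1)\ge k
\end{equation}
or that $k=n=m=2$. Then, for all regular $B_1,\dots,B_m$ and almost every $(A,w)$, the model is identified. In every other case, there is a nonempty open set of positive invariant models, each with a positive rival that is not invariant.
\end{theorem}

For $k\ge3$, two tests therefore need exactly $2k-1$ sites. With $k+1$ tests, $k$ sites suffice, and fewer than $k$ sites never do.

\begin{proof}
Write $b_{ez}=(1-\mu_{ez},\mu_{ez})^\top$. Eq.~\eqref{eq:count} is equivalent to $nm>n(k-1)+m$.

\emph{Sufficiency.} Let $(A,w)$ be generic over $F=\Q(B)$. In both cases $m\ge k$, so the observed margins $A_iw_{ie}$ span the $k$-dimensional column space of $A_i$. Any rival thus has $A_i=A_i'G_i$, where $G_i$ is invertible and its columns sum to one. With $Q_{ie}=\diag(w_{ie})B_e^\top$, equality of the tables gives $Q_{ie}'=G_iQ_{ie}$. It suffices to show that all $G_i$ equal one permutation matrix.

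Fix a rival state. Let $\ell_i$ be the corresponding row of $G_i$, scaled so that some entry is one, and let $\nu_e$ be its risk at site $e$. Then
\begin{equation}\label{eq:bilinear}
\sum_z\ell_{iz}\,w_{iez}\,(\mu_{ez}-\nu_e)=0\qquad\text{for all }i\ge1\text{ and all }e.
\end{equation}
The field $F(\ell,\nu)$ has transcendence degree at most $n(k-1)+m$ over $F$. Under Eq.~\eqref{eq:count}, (G2) gives a cell $(i,e)$ whose weights are generic over it. In that cell every coefficient $\ell_{iz}(\mu_{ez}-\nu_e)$ vanishes. The risks are distinct, so $\ell_i$ is supported on a single state $z_0$.

The equations for test $i$ now give $\nu_e=\mu_{ez_0}$ at every site. For any other test $j$, the $m\times(k-1)$ matrix with entries $w_{jez}(\mu_{ez}-\mu_{ez_0})$, $z\ne z_0$, has rank $k-1$ by (G1). Hence $\ell_j$ is also supported on $z_0$. The $G_i$ therefore have one nonzero entry per row, in the same positions. Invertibility and the column sums make them one permutation matrix.

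For $k=n=m=2$ we use the cycle argument of \cite{cch,blm}. The matrix $\Lambda=Q_{11}Q_{21}^{-1}Q_{22}Q_{12}^{-1}$ is diagonal, with generically distinct entries. Its rival counterpart $G_1\Lambda G_1^{-1}$ is also diagonal, so $G_1$ is a permutation matrix. Since $Q_{11}'(Q_{21}')^{-1}$ is diagonal, $G_2=G_1$.

\emph{Necessity.} Proposition~\ref{prop:sep} covers $n=1$. In the remaining cases, $k\ge3$ and $n(m-k+1)\le m$. Take positive assays, common risks $0<\mu_1<\dots<\mu_k<1$, and weights $w_{ie}$ proportional to $(e,1,\dots,1)$. Let $\ell_i=(1,\varepsilon,\dots,\varepsilon)$ for small $\varepsilon>0$. Then Eq.~\eqref{eq:bilinear} holds with distinct $\nu_e\in(\mu_1,\mu_2)$. We adjust the weights so that this solution survives every small perturbation of the model.

Put $u_{iez}=\ell_{iz}w_{iez}(\mu_z-\nu_e)$ and $\rho_{ez}=1/(\mu_z-\nu_e)$. For fixed $(\ell,\nu)$, Eq.~\eqref{eq:bilinear} says that $u_{ie}\in\1^\perp$. Consider variations $d\ell_{iz}=\ell_{iz}\xi_{iz}$, with $\xi_{i1}=0$, and $d\nu_e=\tau_e$. The derivative of the equation in cell $(i,e)$ is
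\begin{equation}\label{eq:jac}
u_{ie}^\top(\xi_i-\tau_e\rho_e).
\end{equation}
We claim that these $nm$ linear forms are independent for some choice of $u_{ie}\in\1^\perp$.

Choose disjoint sets of sites $J_1,\dots,J_n$, each of size $\max(0,m-k+1)$. For $e\ne e'$, the vectors $\1,\rho_e,\rho_{e'}$ are independent, since a relation would give a nonzero polynomial of degree at most two with $k\ge3$ roots. The spaces $\{\1,\rho_e\}^\perp$ are therefore distinct and have dimension $k-2$. For each $i$, at most $k-1$ sites lie outside $J_i$. By Rado's theorem we can choose independent $u_{ie}\in\{\1,\rho_e\}^\perp$ for those sites. The corresponding forms involve only the $\xi_i$ and are independent. For $e\in J_i$, choose $u_{ie}$ with $u_{ie}^\top\rho_e\ne0$. This form is the only one that involves $\tau_e$, which proves the claim.

Independence holds on a dense subset of the possible $u_{ie}$. After rescaling each cell, it therefore holds for positive weights arbitrarily near the initial ones. By the implicit function theorem, Eq.~\eqref{eq:bilinear} has a solution with distinct $\nu_e$ for every invariant model near this adjusted one. Lemma~\ref{lem:transfer} turns each solution into the required rival.
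\end{proof}

\subsection{A worked instance}

In the example of \cite{shahin}, a high-risk state has prevalence $0.3$ and $0.7$ at two sites. Mortality is $0.2$ in the low-risk state and $0.8$ in the high-risk state at both sites, and the measurement is wrong $10\%$ of the time. A model with an exact measurement and site-specific mortality fits the same data.

Suppose that the measurement comes from one of two tests, each with that error rate, which the analyst does not know. Site 1 chooses between them by tossing a coin. Site 2 gives test 1 to $1/6$ of low-risk and $9/14$ of high-risk patients, and test 2 to the others. With results in rows and outcomes in columns,
\[
P_{11}=P_{21}=\begin{pmatrix}.51&.15\\.11&.23\end{pmatrix},\qquad
P_{12}=\begin{pmatrix}.09&.09\\.17&.65\end{pmatrix},\qquad
P_{22}=\begin{pmatrix}.37&.13\\.13&.37\end{pmatrix}.
\]
Pooling the two tests returns exactly the ambiguous distribution of \cite{shahin}. Keeping them apart gives
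\[
P_{12}P_{22}^{-1}P_{21}P_{11}^{-1}=\begin{pmatrix}.18&.18\\-.18&1.82\end{pmatrix}.
\]
Its eigenvalues are $0.2$ and $1.8$. Its eigenvectors $(.9,.1)^\top$ and $(.1,.9)^\top$ must be the columns of $A_1$ in any two-state model. Normalizing the rows of $A_1^{-1}P_{1e}$ then gives mortality $0.2$ and $0.8$ at both sites. Had site 2 also tossed a coin, the product would have been the identity and Proposition~\ref{prop:sep} would have applied.

\section{Discussion}

\subsection{Consequences for study design}

The identity of the test that a clinician chose is part of the evidence. Mapping several assays to one harmonized variable can turn an identified model into an unidentified one, as the worked instance shows. The results also qualify the suggestion in \cite{shahin} to seek interventional variation in ordering. With one test per patient, randomizing the choice of test or imposing one protocol everywhere makes ordering separable. To confirm invariance across different tested populations, a design must preserve or create an interaction among test, site and physiology.

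\subsection{What a finding of invariance means}

A report should state $k$, $r$ and $s$, since these determine what a well-fitting invariant model establishes. Take a binary outcome and tests with ten result categories. An invariant mechanism can be recovered with up to 10 states. With 11, the data still show that all sites share it. With 12 to 15, a bounded number of deviating sites can be concealed. With 16 to 19, generic violations remain detectable, yet some invariant models have rivals in which all sites differ. From 20 states onward, invariance cannot be refuted.

\section{Limitations}

Rivals are allowed no more states than the true model has. Some such restriction is unavoidable, because a spare state lets one split a class into two with opposite site effects, as in Proposition~1 of \cite{shahin}. The results therefore do not contradict that paper's impossibility theorems. Exclusion and common assays are substantive assumptions, and we require every site to use every test.

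The identification results are generic and concern population distributions. We give no estimation rates, and estimation should be expected to deteriorate as ordering approaches separability. The counterexamples of Proposition~\ref{prop:sharp} and Theorem~\ref{thm:count} occupy open sets; we do not claim that they cover all invariant models. The thresholds in $k$ are exact, but the numbers of tests and sites in Theorems~\ref{thm:generic} and~\ref{thm:inv} are only sufficient, and those in Theorem~\ref{thm:generic} are far beyond practical sizes. Minimal designs outside the range of Theorem~\ref{thm:count} remain open.

\section{Conclusion}

When sites choose among shared tests in different ways, one imperfect test per patient generically identifies up to $rs-1$ hidden states, with one exception. This is the largest range that the construction of Shahin and colleagues leaves possible. Invariant mechanisms obey lower thresholds, and their invariance can be established beyond the point at which they can be recovered. In both cases the information comes from differences in ordering practice.

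\end{document}
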